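# Closing the Bellman-Jensen Gap at Every Discount Factor: A Square-Root Law for Transition Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that receives $K$-step predictions of realized transitions can approach the value of an oracle that knows the whole future. Lu et al. (2025, 2026) bound the remaining gap. Their best rates are $\gamma^K/(1-\gamma)$ for the window and $\epsilon/(1-\gamma)^2$ for prediction error $\epsilon$. These are as large as the value range when $K\le 1/(1-\gamma)$ or $\epsilon\ge1-\gamma$. We prove bounds for every finite MDP that recover these rates and remain informative in those regimes. With exact predictions, the loss per step is $O(\sqrt{\kappa/K})$ for every $\gamma$, where $\kappa=\min\{|\mathcal S|B,D^2\}$, $B$ is a span of expected values, and $D$ is the diameter. With state feedback, errors add $O(\sqrt{\kappa\epsilon\log|\mathcal S|})$. We give lower bounds for all $\gamma\ge1/2$, $K$ and $\epsilon$, over both span-bounded and diameter-bounded MDPs. They match up to a constant for exact predictions, and up to $\sqrt{\log|\mathcal S|}$ otherwise.

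## 1 Introduction

Reinforcement learning usually treats the next state as unknown until an action is taken. In storage control, trading and routing, forecasts reveal part of that randomness in advance. A designer then needs to know how long and how accurate the forecast must be.

Lu et al. (2025) study this question through the gap between a prediction-aware policy and an offline oracle. Their Bellman-Jensen Performance Bound has one term each for the window, the error and the action coverage. The window term has order

$$\frac{\gamma^K\sqrt{K\log|\mathcal A|}}{(1-\gamma)^{6/5}(1-\gamma^{2K})}.$$

Lu et al. (2026) reduce it to $\gamma^K/(1-\gamma)$. They also show that this rate and the error rate $\epsilon/(1-\gamma)^2$ are attained in the worst case over all MDPs.

Three difficulties remain. First, these window bounds decay only through discounting. For a fixed system and $\gamma\to1$, they do not show that any finite window is enough. Second, the tolerated error also vanishes as $\gamma\to1$. Third, the usual diameter argument does not apply. An agent may reach every fixed state quickly and still fail to join the oracle, whose state moves and depends on the future. Appendix A discusses related work.

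Our contributions are as follows.

**A Square-Root Bound on the Local Jensen Gap.** Choosing the initial state after seeing $n$ steps of the future gains only $O(\sqrt{\kappa n})$ (Theorem 1). No mixing or coalescence of trajectories is assumed.

**A Sharper Performance Bound.** We bound the same quantity as Lu et al. (2025) by three terms, each no larger than theirs up to constants (Theorem 2). The window term also improves on Lu et al. (2026), by a factor of order $\sqrt{\min\{K,(1-\gamma)^{-1}\}/\kappa}$ whenever this factor is large.

**A Minimax Rate for Imperfect Predictions.** A planner with no terminal value attains a square-root law in both $1/K$ and $\epsilon$ (Theorem 3). A two-action construction shows that the rate is optimal, up to $\sqrt{\log|\mathcal S|}$ when $\epsilon>0$ (Theorem 4).

## 2 Markov Decision Processes with Predicted Transitions

### 2.1 Transition Tables and Predictions

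Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $|\mathcal S|\ge2$, rewards in $[0,1]$ and $\gamma\in(0,1)$. The state evolves by $s_{t+1}=F_{t+1}(s_t,a_t)$. The *tables* $F_t:\mathcal S\times\mathcal A\to\mathcal S$ are i.i.d., with $F_t(s,a)\sim P(\cdot\mid s,a)$. Entries of one table may be dependent, as they are when a common disturbance drives the system.

Let $\sigma^*_t$ be the one-hot stochastic matrix of $F_t$. A prediction $\sigma_t$ is a stochastic matrix whose rows equal those of $P$ for actions outside the covered set $\mathcal A^-$. The pairs $(F_t,\sigma_t)$ are independent over $t$. We compare matrices by

$$d(\sigma,\sigma')=\max_{s,a}\|\sigma(\cdot\mid s,a)-\sigma'(\cdot\mid s,a)\|_{\rm TV}.$$

This is the largest row-wise Wasserstein-1 distance under the discrete metric.

### 2.2 Decision Protocols and the Offline Benchmark

At time $jK$ the agent receives $\sigma_{jK+1},\dots,\sigma_{(j+1)K}$. In the *open-loop* protocol of Lu et al. (2025), it then commits to $\boldsymbol a\in\mathcal A^K$. Let $P_t(\cdot\mid s,\boldsymbol a,\boldsymbol\sigma)$ be the state distribution after $t$ steps under the kernels $\sigma_1,\dots,\sigma_t$, and put $\bar r_t(s,\boldsymbol a,\boldsymbol\sigma)=\sum_{s'}P_t(s'\mid s,\boldsymbol a,\boldsymbol\sigma)r(s',a_t)$. Their Bayesian value $V^{\rm Bayes,*}_{K,\mathcal A^-,\varepsilon}$ is the unique solution of

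$$V(s)=\mathbb E\max_{\boldsymbol a}\Big[\sum_{t<K}\gamma^t\bar r_t(s,\boldsymbol a,\boldsymbol\sigma)+\gamma^K\sum_{s'}P_K(s'\mid s,\boldsymbol a,\boldsymbol\sigma)V(s')\Big].\tag{1}$$

A *feedback* policy receives the same batches, but may use everything observed so far at each step. A *receding-horizon* policy also knows $\sigma_{t+1},\dots,\sigma_{t+K}$ at every time $t$. We write $V^\pi$ for the expected discounted reward of $\pi$ under the true tables.

Define

$$h_n=\sum_{t<n}\gamma^t,\qquad W_n(s)=\max_{a_0,\dots,a_{n-1}}\sum_{t<n}\gamma^tr(s_t,a_t)\quad(s_0=s),\qquad \mu_n(s)=\mathbb EW_n(s).$$

The offline value is $V_{\rm off}(s)=\lim_n\mu_n(s)$. We abbreviate $\overline W_n=\max_sW_n(s)$ and $\underline\mu_n=\min_s\mu_n(s)$.

### 2.3 Span and Diameter

Write $\mathrm{sp}(f)=\max f-\min f$. The diameter $D\in[1,\infty]$ is the maximum over $s\ne s'$ of the least expected time to reach $s'$ from $s$ without predictions. Set

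$$B=1+\max_{n\le K}\mathrm{sp}(\mu_n),\qquad \kappa=\min\{|\mathcal S|B,\ D^2\}.$$

Both are finite for every MDP. Appendix B shows that $B\le1+D$. Hence $\kappa\le2D\min\{|\mathcal S|,D\}$, a quantity determined by $P$ alone.

## 3 The Jensen Gap at a Block Boundary

The oracle enters a block in a state that may depend on the block's tables. The agent enters in a state independent of them. Over $n$ steps, this difference is worth at most

$$J_n=\mathbb E\max_sW_n(s)-\min_s\mathbb EW_n(s).$$

The trivial estimate $J_K\le h_K$ leads to the rate $\gamma^K/(1-\gamma)$. The next result, proved in Appendix B, replaces it.

**Theorem 1 (Square-Root Jensen Gap).** For every MDP and $1\le n\le K$,

$$J_n\le\mathbb E\big(\overline W_n-\underline\mu_n\big)^+\le12\sqrt{\kappa h_n}.$$

The idea is as follows. If the best path beats a reward rate $\lambda$, it has many times after which its running average never falls below $\lambda$. Such runs therefore begin with substantial probability from some fixed state. Repeatedly attempting such a run, and restarting at the first shortfall, costs at most $B$ per failure. This forces every $\mu_n(s)$ to be nearly $\lambda h_n$ or more.

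## 4 Analyzing the Loss of Prediction-Aware Planning

Let $\bar\sigma_t$ be $\sigma^*_t$ with its uncovered rows replaced by those of $P$. As in Lu et al. (2025), this section assumes that uncovered actions still follow $P$ given the accurate prediction, that is, $\mathbb E[\sigma^*_t\mid\bar\sigma_t]=\bar\sigma_t$. Let $\epsilon_j$ be the Wasserstein-1 distance, under $d$, between the laws of $\sigma_j$ and $\bar\sigma_j$. Let $\theta_{\max}$ bound the sub-Gaussian parameter of $r(s_t,a_t)$ for all times, initial states and fixed action sequences.

**Theorem 2 (Sharpened Bellman-Jensen Performance Bound).** For every MDP, $K\ge1$, $\mathcal A^-\subseteq\mathcal A$ and $s\in\mathcal S$,

$$\begin{aligned}V_{\rm off}(s)-V^{\rm Bayes,*}_{K,\mathcal A^-,\varepsilon}(s)\le{}&\underbrace{\frac{\gamma^K}{1-\gamma}\min\Big\{1,\,12\sqrt{\frac{\kappa}{h_K}}\Big\}}_{A_1:\ \text{window}}+\underbrace{\sum_{j=1}^{K-1}\frac{(\gamma^j-\gamma^K)\,\epsilon_j}{(1-\gamma)(1-\gamma^K)}}_{A_2:\ \text{error}}\\&+\underbrace{\sum_{t=1}^{K-1}\frac{\gamma^t}{1-\gamma^K}\sqrt{8\theta_{\max}^2\log\big(|\mathcal A|^{t+1}-|\mathcal A^-|^{t+1}+1\big)}}_{A_3:\ \text{coverage}}.\end{aligned}$$

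The proof is in Appendix C.

**Interpretation.** The main gain is in $A_1$. For $|\mathcal A|\ge2$, its first branch is already at most a constant times the window term of Lu et al. (2025), and it is the rate of Lu et al. (2026). The second branch is smaller once $h_K>144\kappa$. In particular, an instance can attain the earlier worst-case rate only if $\kappa$ is at least of order $h_K$.

The other two terms are modest refinements, obtained by applying the arguments of Lu et al. (2025) within one block. In $A_2$, their weight $\gamma^j$ becomes $\gamma^j-\gamma^K$. For $A_3$, let $q_t$ denote the square root and put $q_0=0$. Their term has order $\sum_{t\ge1}\gamma^tq_t$, whereas $A_3=\sum_{t\ge1}\gamma^tq_{t\bmod K}$, and $q_t$ is nondecreasing.

Since $h_K\ge K\gamma^K$, we obtain the following.

**Corollary 1.** With exact predictions for all actions, and for every $\gamma\in(0,1)$,

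$$(1-\gamma)\max_s\big(V_{\rm off}(s)-V^{\rm Bayes,*}_{K,\mathcal A,0}(s)\big)\le17\,\gamma^{K/2}\sqrt{\frac{D\min\{|\mathcal S|,D\}}{K}}.$$

Thus a window of length $O(D^2/\delta^2)$ gives loss at most $\delta$ per step, whatever the discount factor and the numbers of states and actions.

## 5 Windowed Planning with State Feedback

An open-loop plan cannot react to a wrong prediction. We now allow feedback and assume only that

$$\mathbb E\,d(\sigma_t,\sigma^*_t)\le\epsilon\le1\quad\text{for all }t.\tag{2}$$

Predictions need not be calibrated, and uncovered rows count toward $\epsilon$. Define

$$\ell=\min\{h_K,1/\epsilon\},\qquad \omega=\frac{\gamma^K}{1-\gamma^K}+\frac{\epsilon}{1-\gamma},\qquad \Gamma(v)=\omega\min\{\ell,\sqrt{v\ell}\}.$$

Here $\ell$ is the usable length of the forecast, and $\omega$ is a discounted count of batch boundaries and errors.

### 5.1 Algorithm Overview

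**Algorithm 1.**

1. Cut time into windows at the multiples of $K$. If $\epsilon h_K>1$, also cut at the multiples of $\lfloor1/\epsilon\rfloor$.
2. At the start of each window, run backward induction on its predicted kernels, with terminal value zero.
3. Within the window, play the resulting greedy action at the observed state.

This is ordinary finite-horizon planning with a particular window length. It costs $O(K|\mathcal S|^2|\mathcal A|)$ operations per batch.

### 5.2 Minimax Guarantees

The next two theorems are proved in Appendices D and E.

**Theorem 3 (Upper Bound).** There is an absolute constant $C$ such that, under (2), Algorithm 1 satisfies, for every MDP and state,

$$V_{\rm off}(s)-V^\pi(s)\le24\,\Gamma(\kappa)+\frac{C\epsilon}{1-\gamma}\min\Big\{\ell,\sqrt{\kappa\ell\log(2|\mathcal S|)}\Big\}.$$

**Theorem 4 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $K\ge1$, $\epsilon\in[0,1]$, $S_0\ge8$, $B_0\ge7$ and $\max\{B_0,80\}\le D_0\le\infty$. There is an instance with two actions, both covered, with $|\mathcal S|\le S_0$, $B\le B_0$, $D\le D_0$, and with calibrated predictions satisfying (2), on which

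$$V_{\rm off}(s)-V^\pi(s)\ge c\,\Gamma\big(B_0\min\{S_0,D_0\}\big)$$

for every feedback policy $\pi$ and every $s$. If $K\le c/(1-\gamma)$, the instance can be chosen so that this also holds for every receding-horizon policy.

**Comparison with the earlier rates.** The bound in Theorem 3 is always $O(\gamma^K/(1-\gamma)+\epsilon/(1-\gamma)^2)$. It is also always

$$O\bigg(\frac{\sqrt{\kappa/K}+\sqrt{\kappa\epsilon\log(2|\mathcal S|)}}{1-\gamma}\bigg).$$

So in a communicating MDP, the forecast accuracy needed for a given loss per step does not depend on $\gamma$.

**Tightness.** Take $D_0=\infty$ or $B_0=D_0$ in Theorem 4. Over MDPs with at most $S_0$ states, the minimax gap then has the following order.

| Constraint | Minimax gap |
|---|---|
| $B\le B_0$ | $\Gamma(S_0B_0)$ |
| $D\le D_0$ | $\Gamma(D_0\min\{S_0,D_0\})$ |

These orders hold up to absolute constants when $\epsilon=0$, so $A_1$ is sharp over both classes. When $\epsilon>0$, they hold up to a factor $O(\sqrt{\log S_0})$.

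**Terminal values and replanning.** With exact predictions, a learned terminal value can improve the worst case over these classes only by a constant factor. When $K\le c/(1-\gamma)$, the same is true of receding-horizon control, whose advantage Lu et al. (2025) left for future work. Both may still help on particular instances.

## 6 Conclusion

Each batch boundary or prediction error costs about $\min\{\ell,\sqrt{\kappa\ell}\}$, where $\ell$ is the usable forecast length. In a communicating MDP, predictions therefore close the per-step gap to the oracle at a rate independent of the discount factor.

**Limitations and Future Directions.** We do not know whether the factor $\sqrt{\log|\mathcal S|}$ in Theorem 3 is necessary, and we do not claim that $A_2$ or $A_3$ is sharp. When span and diameter are constrained together with $B_0\ll D_0\ll S_0$, our bounds do not match. The hard instances have dependent entries within a table, so independent entries may permit a better rate. All our results use independence across time.

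# Appendices

## A Related Literature

**The Value of Transition Predictions.** The model, the Bayesian value and the three-term decomposition are due to Lu et al. (2025). Lu et al. (2026) add feedback within blocks, determine the unrestricted worst-case rates, and prove minimax sample complexity bounds. We keep the 2025 assumption of independence across time and determine how the gap depends on span, diameter and state count.

**Learning and Planning with Lookahead.** Merlis (2024, 2026) proves regret bounds with lookahead, and Pla et al. (2026) give an approximation scheme for rolling lookahead. Their benchmark is an optimal policy with the same lookahead. Merlis et al. (2024) compare values with and without reward lookahead. For linear-quadratic control, Yu et al. (2020) prove exponential convergence to the offline cost. Theorem 4 shows that bounded diameter does not imply such a rate.

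**Random Max-Plus Products.** For $\gamma=1$, the vector $W_n$ is given by a max-plus product of i.i.d. matrices. Merlet (2007) studies laws of large numbers for these products, and Merlet (2005) proves limit theorems under a memory-loss property. Theorem 1 is non-asymptotic and does not use that property.

**Borrowed Techniques.** The counting step in Appendix B is a discounted form of the lemma of Pliss (1972), which is related to Riesz's proof of the maximal ergodic theorem (see Karlsson, 2017). The restart step adapts the truncated-mean bound on renewal functions (Erickson, 1973). Bounding a span by the diameter follows Jaksch et al. (2010). The tail iteration in Appendix D follows John and Nirenberg (1961).

## B Proof of Theorem 1

Let $\mathcal F_t$ be generated by $F_1,\dots,F_t$. A superscript $(t)$ means that a quantity is computed from $F_{t+1},F_{t+2},\dots$ instead of $F_1,F_2,\dots$. Let $s^*_t$ be the endpoint of a path attaining $W_t(s)$, with ties broken by a fixed rule. It is $\mathcal F_t$-measurable. Concatenating and splitting paths gives

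$$W_t(s)+\gamma^tW^{(t)}_m(s^*_t)\le W_{t+m}(s)\le W_t(s)+\gamma^t\overline W^{(t)}_m.\tag{3}$$

Taking expectations and minimizing over $s$,

$$\underline\mu_t+\gamma^t\underline\mu_m\le\underline\mu_{t+m}\le\underline\mu_t+\gamma^t(\underline\mu_m+J_m).\tag{4}$$

We repeatedly use that the tables after a bounded stopping time $T$ are i.i.d. and independent of $\mathcal F_T$.

We first check that $B\le1+D$. Suppose $D<\infty$ and fix $s$. For each $s'$, a deterministic stationary policy reaches $s'$ from $s$ at a stopping time $T_{s'}$ with mean at most $D$. With $T=T_{s'}\wedge n$, we have $\mu_n(s)\ge\mathbb E[\gamma^T\mu_{n-T}(s')]$. For each fixed $t\le n$,

$$\mu_n(s')-\gamma^t\mu_{n-t}(s')\le(1-\gamma^t)h_{n-t}+\gamma^{n-t}h_t=h_t\le t.$$

Hence $\mu_n(s')-\mu_n(s)\le D$.

Now set $x=6\sqrt{\kappa h_n}$ and $\lambda=(\underline\mu_n+x)/h_n$. If $\lambda>1$, then $\overline W_n-\underline\mu_n<x$ and the theorem holds. So assume $\lambda\le1$, and define

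$$E_t(s)=\{W_j(s)\ge\lambda h_j\text{ for all }j\le t\},\qquad p_t=\mathbb P\Big(\bigcup_sE_t(s)\Big),\qquad Q=\sum_{t<n}\gamma^tp_t.$$

**Step 1: Counting good starting times.** We claim that

$$\mathbb E(\overline W_n-\lambda h_n)^+\le Q.\tag{5}$$

Take a path attaining $\overline W_n$ and put $v_t=\gamma^t(r(s_t,a_t)-\lambda)\le\gamma^t$. Call $t$ *good* if $v_t+\dots+v_u\ge0$ for all $t\le u<n$.

Scan the times from left to right. If the current time is good, remove it alone. Otherwise remove an interval that starts there and has negative sum. This partitions $\{0,\dots,n-1\}$, so

$$(\overline W_n-\lambda h_n)^+\le\sum_{t\text{ good}}\gamma^t.$$

If $t$ is good, then $E^{(t)}_{n-t}(s_t)$ occurs. Thus $t$ is good with probability at most $p_{n-t}\le p_{n-1-t}$. Both $\gamma^t$ and $p_t$ are nonincreasing, so the rearrangement inequality gives $\sum_{t<n}\gamma^tp_{n-1-t}\le Q$. This proves (5).

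**Step 2: Restarting at the first shortfall.** Fix a slack $w\ge0$ and define

$$\tau_s=n\wedge\inf\{t\ge1:W_t(s)<\lambda h_t-w\},\qquad \rho_s=\mathbb Eh_{\tau_s}=\sum_{t<n}\gamma^t\,\mathbb P(\tau_s>t).$$

Suppose $\beta,\rho>0$ are such that, for each $1\le m\le n$, some state $s$ satisfies

$$\rho_s\ge\rho\qquad\text{and}\qquad\mu_m(s)-\underline\mu_m+w+1\le\beta.\tag{6}$$

We claim that

$$x\le2\beta h_n/\rho.\tag{7}$$

Put $x_m=\lambda h_m-\underline\mu_m$, so that $x_0=0$ and $x_n=x$. We prove $x_m\le\beta h_{m+n}/\rho$ by induction on $m$.

For $m\ge1$, take $s$ as in (6) and let $T=\tau_s\wedge m\ge1$. Then

$$W_T(s)\ge W_{T-1}(s)\ge\lambda h_{T-1}-w\ge\lambda h_T-w-1.$$

By (3) and the identity $h_m=h_T+\gamma^Th_{m-T}$,

$$\mu_m(s)\ge\mathbb E\big[W_T(s)+\gamma^T\underline\mu_{m-T}\big]\ge\lambda h_m-w-1-\mathbb E[\gamma^Tx_{m-T}].$$

Therefore $x_m\le\beta+\mathbb E[\gamma^Tx_{m-T}]$. Moreover,

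$$\gamma^Tx_{m-T}\le\frac\beta\rho\,(h_{m+n}-h_{\tau_s}).$$

If $\tau_s\le m$, this is the induction hypothesis. Otherwise the left side is zero and the right side is nonnegative. Taking expectations and using $\rho_s\ge\rho$ completes the induction. Since $h_{2n}\le2h_n$, (7) follows.

**Step 3: Using the span.** Take $w=0$. For $t<n$ we have $\{\tau_s>t\}=E_t(s)$, so $\sum_s\rho_s\ge Q$. A state maximizing $\rho_s$ satisfies (6) for every $m$, with $\rho=Q/|\mathcal S|$ and $\beta=B$. Thus

$$Qx\le2|\mathcal S|Bh_n.\tag{8}$$

**Step 4: Using the diameter.** Suppose $D<\infty$. Let $g=\lceil2D\rceil\le3D$ and take $w=g-1$. Fix $s$ and $t<n$. Choose disjoint events $A_{s'}\subseteq E_t(s')$ whose union is $\bigcup_{s'}E_t(s')$, and put

$$Z=\sum_{u=0}^{g-1}\sum_{s'}\mathbf 1\{T_{s'}=u\}\,\mathbf 1\{A^{(u)}_{s'}\}.$$

By disjointness, each $u$ contributes at most one, so $Z\le g$. Markov's inequality gives $\mathbb P(T_{s'}<g)\ge1/2$. The event $\{T_{s'}=u\}$ is independent of $A^{(u)}_{s'}$, so $\mathbb EZ\ge p_t/2$. Hence $\mathbb P(Z\ge1)\ge p_t/(2g)$.

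Suppose a pair $(u,s')$ contributes to $Z$. For $u\le j\le t$,

$$W_j(s)\ge\gamma^uW^{(u)}_{j-u}(s')\ge\lambda(h_j-h_u)\ge\lambda h_j-w.$$

For $j<u$, we have $\lambda h_j-w\le0\le W_j(s)$. Therefore $\tau_s>t$.

It follows that $\rho_s\ge Q/(2g)$ for every $s$. For each $m$, a minimizer of $\mu_m$ then satisfies (6) with $\rho=Q/(2g)$ and $\beta=g$. Thus

$$Qx\le4g^2h_n\le36D^2h_n.\tag{9}$$

**Step 5: Combining the estimates.** By (8) and (9), $Q\le36\kappa h_n/x=x$. By (5),

$$\mathbb E(\overline W_n-\underline\mu_n)^+\le x+Q\le12\sqrt{\kappa h_n}.\qquad\blacksquare$$

## C Proof of Theorem 2

**Step 1: The loss within one block.** Let $\hat\mu(s)=\mathbb E\max_{\boldsymbol a}\sum_{t<K}\gamma^t\bar r_t(s,\boldsymbol a,\boldsymbol\sigma)$. This depends only on the law of $\boldsymbol\sigma$. We may therefore couple $\sigma_j$ and $\bar\sigma_j$ optimally, independently over $j$. Replacing one kernel at a time gives, for every $\boldsymbol a$,

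$$|\bar r_t(s,\boldsymbol a,\boldsymbol\sigma)-\bar r_t(s,\boldsymbol a,\bar{\boldsymbol\sigma})|\le\sum_{j\le t}d(\sigma_j,\bar\sigma_j).$$

Next, $\bar r_t(s,\boldsymbol a,\boldsymbol\sigma^*)=r(s_t,a_t)$. By multilinearity and independence, its conditional mean given $\bar{\boldsymbol\sigma}$ is $\bar r_t(s,\boldsymbol a,\bar{\boldsymbol\sigma})$. By Jensen's inequality and Cauchy–Schwarz, the difference of the two is centered and $2\theta_{\max}$-sub-Gaussian. It depends on $\boldsymbol a$ only through $a_0,\dots,a_t$, and vanishes when these all lie in $\mathcal A^-$.

The expected maximum of $M$ centered $v$-sub-Gaussian variables is at most $v\sqrt{2\log M}$. So the expected maximum of these differences is at most $q_t$, the square root in $A_3$. Consequently,

$$\hat\mu(s)\ge\mu_K(s)-e,\qquad e=\sum_{t=1}^{K-1}\gamma^t\Big(\sum_{j\le t}\epsilon_j+q_t\Big)=(1-\gamma^K)(A_2+A_3).$$

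**Step 2: Summing over blocks.** Let $V$ solve (1). Then $V(s)\ge\hat\mu(s)+\gamma^K\min V$. Hence $\min V\ge(\underline\mu_K-e)/(1-\gamma^K)$, and

$$V(s)\ge\mu_K(s)+\frac{\gamma^K\underline\mu_K-e}{1-\gamma^K}.$$

Iterating the right side of (3) gives

$$V_{\rm off}(s)\le\mu_K(s)+\frac{\gamma^K\,\mathbb E\overline W_K}{1-\gamma^K}.$$

The gap is therefore at most $(\gamma^KJ_K+e)/(1-\gamma^K)$. By Theorem 1, $J_K\le\min\{h_K,12\sqrt{\kappa h_K}\}$. Substituting $1-\gamma^K=(1-\gamma)h_K$ finishes the proof. $\blacksquare$

## D Proof of Theorem 3

An error can leave the agent in a state that is correlated with the future. We therefore also need to control the worst initial state. Put $\Lambda=\log_2(2|\mathcal S|)$.

**Lemma 1 (Proof in Appendix D.1).** For $1\le n\le K$, we have $\mathbb E\,\mathrm{sp}(W_n)\le\min\{h_n,C'\sqrt{\kappa\Lambda h_n}\}$, where $C'$ is an absolute constant.

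**Step 1: The loss within one window.** Every window has a length $m\le K$ with $h_m\le\ell$, so $\epsilon h_m\le1$. Shift the window to start at time zero. Define $U_m=\hat U_m=R_m=0$ and

$$\begin{aligned}U_t(s)&=\max_a\{r(s,a)+\gamma\,\sigma^*_{t+1}(\cdot\mid s,a)\cdot U_{t+1}\},\\ \hat U_t(s)&=\max_a\{r(s,a)+\gamma\,\sigma_{t+1}(\cdot\mid s,a)\cdot\hat U_{t+1}\},\\ R_t(s)&=r(s,\pi_t(s))+\gamma\,\sigma^*_{t+1}(\cdot\mid s,\pi_t(s))\cdot R_{t+1}.\end{aligned}$$

Here $\pi_t(s)$ attains the second maximum. Then $U_t=W^{(t)}_{m-t}$, and $R_0$ is the reward that Algorithm 1 collects in the window. With $d_t=d(\sigma_t,\sigma^*_t)$,

$$\begin{aligned}\|\hat U_t-U_t\|_\infty&\le\gamma\|\hat U_{t+1}-U_{t+1}\|_\infty+\gamma d_{t+1}\,\mathrm{sp}(U_{t+1}),\\ \|R_t-\hat U_t\|_\infty&\le\gamma\|R_{t+1}-\hat U_{t+1}\|_\infty+\gamma d_{t+1}\,\mathrm{sp}(\hat U_{t+1}).\end{aligned}$$

The variable $d_{t+1}$ is independent of $(U_{t+1},\hat U_{t+1})$. Let $\Sigma=\min\{\ell,C'\sqrt{\kappa\Lambda\ell}\}$. Lemma 1 and the first recursion give $\mathbb E\|\hat U_t-U_t\|_\infty\le\epsilon h_m\Sigma$ for all $t$. Hence $\mathbb E\,\mathrm{sp}(\hat U_t)\le3\Sigma$. The second recursion then gives $\mathbb E\|R_0-\hat U_0\|_\infty\le3\epsilon h_m\Sigma$. Together,

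$$\mathbb ER_0(s)\ge\mu_m(s)-4\epsilon h_m\Sigma.\tag{10}$$

**Step 2: Summing over windows.** Let the windows start at $0=t_0<t_1<\cdots$ and have lengths $m_i$. The agent's state at time $t_i$ is independent of all later tables and predictions, so (10) applies in each window. By (3),

$$V_{\rm off}(s)\le\mu_{m_0}(s)+\sum_{i\ge1}\gamma^{t_i}\,\mathbb E\overline W_{m_i}.$$

Since $\sum_i\gamma^{t_i}h_{m_i}=1/(1-\gamma)$, we get

$$V_{\rm off}(s)-V^\pi(s)\le\sum_{i\ge1}\gamma^{t_i}J_{m_i}+\frac{4\epsilon\Sigma}{1-\gamma}.$$

Cuts at multiples of $K$ contribute $\gamma^K/(1-\gamma^K)$ to $\sum_{i\ge1}\gamma^{t_i}$. Cuts at multiples of $n=\lfloor1/\epsilon\rfloor$, if present, contribute at most

$$\frac{\gamma^n}{1-\gamma^n}\le\frac1{n(1-\gamma)}\le\frac{2\epsilon}{1-\gamma}.$$

So $\sum_{i\ge1}\gamma^{t_i}\le2\omega$. Finally, $J_{m_i}\le12\min\{\ell,\sqrt{\kappa\ell}\}$ by Theorem 1. $\blacksquare$

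### D.1 Proof of Lemma 1

**Step 1: An exponential lower tail.** Let $G=G_n=12\sqrt{\kappa h_n}\ge1$. Put $\delta_t(s)=\underline\mu_t-W_t(s)$ and $M(s)=\max_{0\le t\le n}\delta_t(s)$. Let $T$ be the first time at which $\delta_t(s)>3G$.

On $\{T\le n\}$, (3), (4) and Theorem 1 give

$$\mathbb E[W_n(s)-\underline\mu_n\mid\mathcal F_T]\le-\delta_T(s)+J_{n-T}\le-2G.$$

On the complement, we bound $W_n(s)-\underline\mu_n$ by $(\overline W_n-\underline\mu_n)^+$. Therefore

$$0\le\mu_n(s)-\underline\mu_n\le-2G\,\mathbb P(T\le n)+G,$$

and $\mathbb P(T\le n)\le1/2$.

Since $\delta_{t+1}(s)\le\delta_t(s)+1$, we have $\delta_T(s)\le4G$. For $T+m\le n$, (3) and (4) then give

$$\delta_{T+m}(s)\le5G+\gamma^T\delta^{(T)}_m(s^*_T).$$

Thus $\mathbb P(M(s)>5G(j+1))\le\frac12\max_{s'}\mathbb P(M(s')>5Gj)$. By induction, for all $n\le K$, all $s$ and all integers $j\ge0$,

$$\mathbb P\big(\underline\mu_n-W_n(s)>5G_nj\big)\le2^{-j}.\tag{11}$$

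**Step 2: Splitting the horizon.** The bound $\mathrm{sp}(W_n)\le h_n$ is trivial, and it proves the lemma when $h_n\le\Lambda$. Otherwise, split $\{0,\dots,n-1\}$ into consecutive intervals, closing each one as soon as its weight $\sum\gamma^t$ reaches $h_n/\Lambda$. There are at most $2\Lambda$ intervals, each of weight at most $2h_n/\Lambda$. If interval $i$ starts at $t_i$ and has length $m_i$, then

$$\gamma^{t_i}G_{m_i}\le g:=12\sqrt{2\kappa h_n/\Lambda}.$$

Starting from $s$, concatenate paths that are optimal on the individual intervals. By (3) and (4),

$$\underline\mu_n-W_n(s)\le\sum_i(g+\Delta_i),\qquad \Delta_i=\gamma^{t_i}\big(\underline\mu_{m_i}-W^{(t_i)}_{m_i}(s_{t_i})\big)^+.$$

By (11), $\mathbb P(\Delta_i>5gj\mid\mathcal F_{t_i})\le2^{-j}$. Hence

$$\mathbb E\big[2^{(g+\Delta_i)/(10g)}\mid\mathcal F_{t_i}\big]\le2^{1/10}\sum_{j\ge0}2^{-j}2^{(j+1)/2}<8.$$

It follows that $\mathbb E\,2^{(\underline\mu_n-W_n(s))/(10g)}\le2^{6\Lambda}$. Summing over $s$ and applying Jensen's inequality gives $\mathbb E\max_s(\underline\mu_n-W_n(s))\le70g\Lambda$. Adding $J_n\le G_n$ proves the lemma. $\blacksquare$

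## E Proof of Theorem 4

The instance has two *lanes*, and the agent can change lane only at rare *forks*. Within a lane, a long run of luck lets a prediction-aware agent earn full reward until the next reset. This creates large fluctuations while keeping the span small. Choosing the better lane then requires a long, uninterrupted forecast.

**Step 1: The instance.** Fix an integer $k\ge1$ and a real $b\ge6$. Put $\nu=b2^k\ge12$, and fix $L\ge2\nu$. A state is $(z,x,y)\in\{0,1\}\times\{0,1\}^k\times\{0,1\}$, and its reward is $y$. The actions are $0$ and $1$.

At each step we draw, independently:

- a fair bit $\zeta$;
- uniform strings $\xi^0,\xi^1\in\{0,1\}^k$;
- check indicators $\chi^0,\chi^1\sim\mathrm{Bernoulli}(1/b)$;
- a type, which is *fork* with probability $1/L$, *reset* with probability $1/\nu-1/L$, and *ordinary* otherwise.

With $z'=z\oplus\zeta$ and $x'=x\oplus\xi^{z'}$, action $a$ leads to the following state.

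| Event | Next state |
|---|---|
| fork | $(a,\mathbf 0,0)$ |
| reset | $(z',\mathbf 0,0)$ |
| ordinary, $\chi^{z'}=0$ | $(z',x',y)$ |
| ordinary, $\chi^{z'}=1$, $x'_1=0$ (pass) | $(z',(x'_2,\dots,x'_k,a),1)$ |
| ordinary, $\chi^{z'}=1$, $x'_1=1$ (fail) | $(z',\mathbf 0,0)$ |

Each prediction is independently *erased* with probability $\epsilon$, in which case $\sigma_t=P$. Otherwise $\sigma_t=\sigma^*_t$. This predictor satisfies (2) and is calibrated: $\mathbb E[\sigma^*_t\mid\sigma_t]=\sigma_t$.

**Lemma 2 (Proof in Appendix E.1).** The instance has $|\mathcal S|=2^{k+2}$, $B\le b+1$ and $D\le4b+20\cdot2^k$.

**Step 2: The best path in a lane.** Suppose step $t$ is a fork. Lane $i\in\{0,1\}$ has label $z_u=i\oplus\zeta_{t+1}\oplus\dots\oplus\zeta_u$ at time $u\ge t$, and it reads the inputs $(\xi^{z_u}_u,\chi^{z_u}_u)$ at steps $u>t$. The two lanes' input sequences are i.i.d., independent of each other, and independent of the step types. Non-ordinary steps divide time into *cycles*.

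In each lane and cycle, define a streak $N_u\in\{0,\dots,k\}$, starting at zero. While $N_u<k$, a pass raises it by one and a failure returns it to zero. The value $k$ is absorbing. Call a path *perfect* if it has earned $\mathbf 1\{N_u\ge1\}$ at every time $u$ of the cycle so far. Two facts hold by induction:

- The strings $x$ reached by perfect paths form a set $\{w_u\}\times\{0,1\}^{N_u}$, for some prefix $w_u$.
- While $N_u<k$, every path in the lane is perfect.

Indeed, adding $\xi$ preserves the form of the set. If $N_u<k$, all paths share the fair bit $x'_1$, so they pass or fail together and the streak is well defined. A pass appends one free bit, and a failure leaves the single string $\mathbf 0$. If $N_u=k$, the strings with $x'_1=0$ pass, and together they generate every string again.

Consequently, no path in lane $i$ earns more than $R^i_u=\mathbf 1\{N^i_u\ge1\}$ at time $u$, and one path earns $R^i_u$ at all times.

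**Step 3: Reducing to the choice of lane.** Let $0=T_0<T_1<\cdots$ be the cycle starts, measured from $t$. Let $I_j$ indicate that none of $T_1,\dots,T_j$ is a fork. Continue the lanes formally past forks by treating forks as resets. The advantage of lane 1 up to the next fork is

$$X=\sum_{j\ge0}\gamma^{T_j}I_jY_j,\qquad Y_j=\sum_{u=T_j}^{T_{j+1}-1}\gamma^{u-T_j}\big(R^1_{t+u}-R^0_{t+u}\big).$$

Write $X_t$ for this variable at time $t$. It depends only on steps after $t$. Let $X^{<i}$ be the part of the sum with $T_j<i$, so that $X^{<0}=0$.

**Lemma 3 (Proof in Appendix E.2).** We have $\mathbb E|X^{<i}|\le\sqrt{2\nu(\nu+i)}$. If $\gamma\ge1/2$ and $L\le1/(1-\gamma)$, then $\mathbb E|X|\ge c_0\sqrt{\nu L}$ for an absolute constant $c_0\in(0,1]$.

The oracle can copy the agent until the first fork. From then on it can choose the better lane at each fork and follow a perfect path. Therefore

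$$V_{\rm off}(s)-V^\pi(s)\ge\frac12\sum_{t\ge1}\gamma^t\,\mathbb E\Big[\mathbf 1\{t\text{ is a fork}\}\big(|X_t|-(2a_{t-1}-1)X_t\big)\Big].\tag{12}$$

Every integrand is nonnegative.

Fix an integer $m\ge1$. Call $t$ *blind* if, for some $0\le i<m$, the prediction of step $t+i+1$ is erased or has not been delivered by time $t-1$. Condition on the erasure pattern and the policy's internal randomness, and take a blind $t$ with such an $i$.

Flip the bit $\zeta_{t+i+1}$. This preserves the joint law, the action $a_{t-1}$ and all step types. It swaps the lanes' inputs from that step on, so it negates $X_t-X^{<i}_t$. Hence

$$\mathbb E\big[\mathbf 1\{t\text{ is a fork}\}(2a_{t-1}-1)X_t\big]\le\mathbb E|X^{<i}|/L.$$

Substituting into (12),

$$V_{\rm off}(s)-V^\pi(s)\ge\frac{\mathbb E|X|-\max_{i<m}\mathbb E|X^{<i}|}{2L}\,\Omega,\qquad\Omega=\sum_{t\ge1}\gamma^t\,\mathbb P(t\text{ is blind}).\tag{13}$$

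Put $\eta=c_0^2/16$. If $\nu\le\eta L$, $m\le\eta L$ and $L\le1/(1-\gamma)$, Lemma 3 turns (13) into

$$V_{\rm off}(s)-V^\pi(s)\ge\frac{c_0}4\sqrt{\nu/L}\;\Omega.\tag{14}$$

**Step 4: Choosing the parameters.** Below, $\gtrsim$ hides absolute constants. By Lemma 2, the instance meets the constraints of the theorem whenever

$$6\le b\le\min\{B_0-1,D_0/8\},\qquad2\le2^k\le\min\{S_0/4,D_0/40\}.$$

The largest admissible $\nu$ satisfies $\nu_{\max}\ge B_0\min\{S_0,D_0\}/640$. For every $v\in[12,\nu_{\max}]$, some admissible $\nu$ lies in $[v/2,v]$. To see this, take the largest admissible $k$ with $6\cdot2^k\le v$, and then the largest admissible $b$ with $b2^k\le v$.

Under batch delivery, suppose $m\le K$ and $m\epsilon\le1$. The times $jK-m+1,\dots,jK$ are blind for every $j\ge1$. Also, every time is blind with probability at least $1-(1-\epsilon)^m\ge m\epsilon/2$. Since $\gamma\ge1/2$,

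$$\Omega\ge\max\Big\{\frac{m\gamma^K}{1-\gamma^K},\ \frac{m\epsilon}{4(1-\gamma)}\Big\}\ge\frac{m\omega}8.\tag{15}$$

*Case $\eta\ell\ge12$.* Take $L=\ell$, $m=\lfloor\eta\ell\rfloor$, and $\nu\in[v/2,v]$ with $v=\min\{\nu_{\max},\eta\ell\}$. By (14) and (15), the gap is $\gtrsim\omega\sqrt{\nu\ell}\gtrsim\Gamma(\nu_{\max})$.

*Case $\eta\ell<12$.* Take $k=1$, $b=6$, $L=24$ and $m=1$. With an absolute positive probability, step $t+1$ is ordinary, exactly one lane passes a check there, and step $t+2$ is a fork. On this event $|X|=\gamma\ge1/2$. By (13) and (15), the gap is $\gtrsim\omega\gtrsim\omega\ell\ge\Gamma(\nu_{\max})$.

**Step 5: Receding-horizon policies.** Suppose $K\le\eta/(12(1-\gamma))$. Take $m=12\lceil\min\{K,1/\epsilon\}\rceil$ and $L=m/\eta\le1/(1-\gamma)$. Choose $\nu\in[v/2,v]$ with $v=\min\{\nu_{\max},m\}$.

Step $t+K$ is undelivered at time $t-1$, and either $m\ge K$ or $m\epsilon\ge1$. So every $t$ is blind with probability at least $1/2$, and $\Omega\ge1/(4(1-\gamma))$. Moreover $h_K\ge K\gamma^K\ge K/4$, which gives $m\le96\ell$. By (14), the gap is

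$$\gtrsim\frac{\min\{1,\sqrt{\nu_{\max}/\ell}\}}{1-\gamma}\ge\frac12\,\Gamma(\nu_{\max}),$$

where the last step uses $\omega\ell\le2/(1-\gamma)$. $\blacksquare$

### E.1 Proof of Lemma 2

The joint law of $(z',x',\chi^{z'})$ does not depend on $(z,x)$, so neither does $\mu_n(z,x,y)$. Consider two trajectories that use the same actions and start from states differing only in $y$. They merge at the first non-ordinary step or the first check in their lane. This time does not depend on the actions and has mean at most $b$. Hence $B\le b+1$.

For the diameter, always play action $0$. With probability at least $1/2$, a step is ordinary and has no check. It then keeps $y$ and makes $(z,x)$ uniform. So each step that starts with the target value of $y$ hits the target with probability at least $2^{-k-2}$. The expected number of such steps is at most $2^{k+2}$.

At every step, $y$ changes with probability between $1/(4b)$ and $1/b$. The expected number of stretches with the wrong $y$ is therefore at most $1+2^{k+2}/b$, and each has mean length at most $4b$. In total,

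$$D\le2^{k+2}+4b+2^{k+4}=4b+20\cdot2^k.\qquad\blacksquare$$

### E.2 Proof of Lemma 3

The pairs $(T_{j+1}-T_j,Y_j)$ are i.i.d. Cycle lengths are geometric with mean $\nu$, and each cycle independently ends in a fork with probability $\nu/L$. Given the step types, the $Y_j$ are independent and symmetric.

**Step 1: The early cycles.** Since $|Y_0|\le T_1$, we have $\mathbb EY_0^2\le2\nu^2$. By orthogonality,

$$\mathbb E(X^{<i})^2\le2\nu^2\,\mathbb E\#\{j:T_j<i\}\le2\nu(\nu+i).$$

**Step 2: One cycle.** Let $\tilde N^i$ be the streak of lane $i$, run as if every step were ordinary. The two streaks and $T_1$ are independent. Put

$$Z^i=\sum_{u<T_1}\gamma^u\mathbf 1\{\tilde N^i_u=0\},\qquad\tilde Z^i=\sum_{u\ge0}\mathbf 1\{\tilde N^i_u=0\}.$$

Then $Y_0=Z^0-Z^1\ge Z^0-\tilde Z^1$. A visit to zero is the last one with probability $b^{-1}2^{-k}=1/\nu$. Therefore

$$\mathbb P(\tilde N^i_u<k)\ge\mathbb P(\tilde Z^i>u)=(1-1/\nu)^u.$$

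We also have

$$\mathbb P(\tilde N^i_{u+1}=0)=\Big(1-\frac1b\Big)\mathbb P(\tilde N^i_u=0)+\frac1{2b}\,\mathbb P(\tilde N^i_u<k).$$

By induction, $\mathbb P(\tilde N^i_u=0)\ge\frac12\mathbb P(\tilde N^i_u<k)$. Using $1-\gamma\le1/\nu$,

$$\mathbb EZ^0\ge\frac12\sum_{u\ge0}\gamma^u(1-1/\nu)^{2u}\ge\frac1{2(1-\gamma+2/\nu)}\ge\frac\nu6.$$

Since $\nu\ge12$, the event $\{\tilde Z^1\le\nu/12\}$ has probability at least $1-e^{-1/24}$. It is independent of $Z^0$. Hence

$$\mathbb E|Y_0|\ge(1-e^{-1/24})\,\nu/12.$$

**Step 3: Many cycles.** Khintchine's inequality states that $\mathbb E|\sum_je_jv_j|\ge(\frac12\sum_jv_j^2)^{1/2}$ for independent fair signs $e_j$ and real numbers $v_j$ (Szarek, 1976). Apply it given the step types and the values $|Y_j|$. Then apply Cauchy–Schwarz to the first $M=\lceil L/\nu\rceil$ terms:

$$\mathbb E|X|\ge\frac1{\sqrt{2M}}\sum_{j<M}\mathbb E[\gamma^{T_j}]\;\mathbb E[I_j]\;\mathbb E|Y_0|.$$

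For $j<M$ we have $j\nu\le L$. Jensen's inequality gives $\mathbb E\gamma^{T_j}\ge\gamma^L\ge\gamma^{1/(1-\gamma)}\ge1/4$. Since $\nu/L\le1/2$, we also have $\mathbb EI_j=(1-\nu/L)^j\ge1/4$. Therefore

$$\mathbb E|X|\ge\frac{\sqrt M}{16\sqrt2}\,\mathbb E|Y_0|\ge c_0\sqrt{\nu L}.\qquad\blacksquare$$
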